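# Is the Spectrum Necessary for the Limiting Bayes Free Energy?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wilson et al. (2026) compare last-layer and full-network linearizations of a random deep network through the limiting Bayes free energy of the two induced kernels. Their proof starts from the limiting spectra of Fan & Wang (2020) and integrates a nested system of Stieltjes transforms. In this work, we give a short, self-contained proof that never computes a spectrum. Replacing neurons one at a time shows that the limiting log-determinant is the value of a convex program with one variable per layer. The fixed-point equations, the uniqueness of their solution, the lower bound and the boundary limits are all read off from this program. We also determine exactly when the lower bound is approached. This recovers the published list of cases and shows that its claim to be exhaustive needs a qualification.

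## 1. Introduction

Linearizing a deep neural network (DNN) in its last layer gives a Gaussian process (GP) with the Conjugate Kernel (CK). Linearizing in every layer gives a GP with the Neural Tangent Kernel (NTK). The main theorem of Wilson et al. (2026, Theorem 1) computes the Bayes Free Energy (BFE) of both models at initialization, when widths and sample size grow proportionally. It also describes when either kernel attains the best possible fit.

The existing proof has two stages. The first is imported from Fan & Wang (2020). It propagates approximate orthogonality and operator-norm bounds through the network, approximates the NTK, analyzes a resolvent at each layer, and solves nested fixed-point equations in the complex plane. The second stage finds an antiderivative of the resulting Stieltjes transform, layer by layer, and then follows the recursion to its extreme regimes.

However, the BFE involves only a log-determinant and its derivative, and log-determinants can be handled directly. Adding a neuron changes the log-determinant by $\ln(1+Q)$ for a quadratic form $Q$. This increment is a globally Lipschitz function of the layer's Gaussian weights, so it concentrates. Further,

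$$\ln(1+q)=\min_{u>0}\{uq+h(u)\},\qquad h(u):=u-1-\ln u .$$

Together these facts give the rule behind our proof.

> Inside a log-determinant, a neuron may be replaced by $u$ times its second moment at the price $h(u)$, where $u$ is chosen to minimize the total.

**Contributions**

1. We prove the limit theorem for both kernels from three textbook inequalities. We assume no limit theorem for random matrices, and no result of Fan & Wang or Wilson et al.
2. We obtain existence and uniqueness of the fixed point from convexity, and write the excess of the BFE over its lower bound as a sum of non-negative terms.
3. We give one necessary and sufficient condition for approaching the lower bound, valid for every limit of the width ratios.

The printed theorem is inaccurate at two points: its list of optimal regimes omits some cases, and its general formula omits a constant. We prove the corrected statements (Sections 3.1 and 3.2), and every other assertion as it stands.

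## 2. Background

### 2.1 Random Log-Determinants

The closest works are Wilson et al. (2026), to whom the theorem is due, and Fan & Wang (2020), to whom the fixed-point equations are due. For a single layer, limiting log-determinants are classical in information theory (Verdú & Shamai, 1999; Hachem et al., 2007; Couillet et al., 2011), and Hoydis et al. (2011) iterate such formulas. Montanari & Saeed (2026) give a variational formula for the logarithmic potential of block Wishart matrices. These works proceed through spectral laws or Stieltjes transforms.

Adding rank-one terms in sequence goes back to Marčenko & Pastur (1967), and our telescoping is of Lindeberg type. We obtain one inequality from constant parameters and the other from recursively chosen ones. This device is the adaptive interpolation of Barbier & Macris (2019). Here the concentration it requires follows from a one-line gradient bound. The logarithmic change of variables that makes our program convex is that of geometric programming (Boyd & Vandenberghe, 2004).

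**Kernel Approximations.** The approximations in Lemma 2 are due to Fan & Wang (2020); see also Adlam & Pennington (2020) and Chouard (2023). We need them only in mean square, so we can reprove them using two inputs at a time. The Gaussian conditioning in the backward pass is standard (Arora et al., 2019; Yang, 2019).

### 2.2 DNNs

Given inputs $X=X_0\in\mathbb R^{d_0\times n}$, weights $W_l\in\mathbb R^{d_l\times d_{l-1}}$ for $1\le l\le L$, and $w\in\mathbb R^{d_L}$, let

$$X_l=d_l^{-1/2}\sigma(W_lX_{l-1}),\qquad G_l=X_l^TX_l,\qquad G_0=X^TX .$$

The columns of $X_l$ are $\mathbf x_{i,l}$, and the network output on input $i$ is $w^T\mathbf x_{i,L}$. The **CK** matrix is $K^{\rm CK}=G_L$. The **NTK** matrix $K^{\rm NTK}$ is the Gram matrix of the gradients of the $n$ outputs with respect to all weights.

For $\xi\sim\mathcal N(0,1)$, the activation satisfies $\mathbb E\sigma(\xi)=0$ and $\mathbb E\sigma(\xi)^2=1$. Set

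$$a_\sigma=\mathbb E\sigma'(\xi)^2,\qquad \beta=(\mathbb E\sigma'(\xi))^2,\qquad r_+=\sum_{k=1}^L(a_\sigma^k-\beta^k).$$

Since $\mathbb E\sigma'(\xi)=\mathbb E\xi\sigma(\xi)$, Cauchy–Schwarz gives $\beta\le1$ and $r_+\ge0$. Both are strict unless $\sigma$ is linear. We use the convention $0^0=1$.

### 2.3 Bayesian Models

For a zero-mean GP with kernel matrix $K/\lambda$, noise variance $\tau$ and outputs $Y$, the **BFE** is the negative log marginal likelihood

$$\mathcal F_n^{\tau,\lambda}=\frac\lambda2Y^T(K+\lambda\tau I)^{-1}Y+\frac12\ln\det(K+\lambda\tau I)-\frac n2\ln\frac\lambda{2\pi}.$$

We write $\mathcal F_*=(1+\ln2\pi)/2$. The function $h$ is convex and non-negative, and vanishes only at $1$.

## 3. Theory

Assumption 1 in Appendix A allows two input models: approximately orthonormal inputs with limiting spectrum $\mu_0$, labelled (General), and Gaussian inputs, labelled (MP). The width ratios are $\gamma_l=\lim n/d_l$.

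Each kernel is encoded by a polynomial. Let

$$\mathbf z=(z_{-1},z_0,\dots,z_L)=\begin{cases}(0,0,\dots,0,1)&\text{for the CK},\\ (r_+,\beta^L,\dots,\beta,1)&\text{for the NTK},\end{cases}$$

and define

$$p_l=u_l(1-\beta+\beta p_{l-1})\quad(1\le l\le L),\qquad P=z_{-1}+\sum_{l=0}^Lz_lp_l .$$

- In case (General), the variables $u_l$ are indexed by $\mathcal I=\{1,\dots,L\}$, and $\langle\cdot\rangle$ averages over $p_0\sim\mu_0$.
- In case (MP), $p_0=u_0$ is one more variable, $\mathcal I=\{0,\dots,L\}$, and the brackets $\langle\cdot\rangle$ may be ignored.

The polynomial $P$ has non-negative coefficients and degree at most one in each variable. We write $\partial_l=\partial/\partial u_l$.

**Theorem 1.** *Take Assumption 1, either kernel, and $\tau,\lambda>0$. Put $x=\lambda\tau$.*

**(a)** *The fixed-point system*

$$\frac1{u_l}=1+\gamma_l\Big\langle\frac{\partial_lP}{x+P}\Big\rangle,\qquad l\in\mathcal I,\tag{1}$$

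*has exactly one positive solution. At this solution,*

$$\frac1n\mathbb E\mathcal F_n^{\tau,\lambda}\to\mathcal F_\infty^{\tau,\lambda}=\mathcal F_*+\frac12\Big\langle h\Big(\frac\lambda{x+P}\Big)\Big\rangle+\frac12\sum_{l\in\mathcal I}\frac{h(u_l)}{\gamma_l}.\tag{2}$$

*For Gaussian inputs, the following also hold.*

**(b)** $\mathcal F_\infty^{\tau,\lambda}>\mathcal F_*$.

**(c)** *Let $\boldsymbol\gamma^*\in[0,\infty]^{L+1}$. Form $P^*$ from $P$ by setting $u_l=1$ where $\gamma_l^*=0$, and $u_l=0$ where $\gamma_l^*=\infty$. Then*

$$\lim_{\boldsymbol\gamma\to\boldsymbol\gamma^*}\mathcal F_\infty^{\tau,\lambda}=\mathcal F_*\quad\Longleftrightarrow\quad P^*\text{ is the constant polynomial }\lambda(1-\tau).$$

*In particular, suppose that the entries of $\boldsymbol\gamma^*$ are all zero, all in $(0,\infty)$, or all infinite. Then the bound is approached in exactly these cases:*

- *for the **CK**: $\boldsymbol\gamma^*=(0,\dots,0)$, $\tau<1$ and $\lambda=1/(1-\tau)$;*
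- *for the **NTK**: $\boldsymbol\gamma^*=(0,\dots,0)$, $\tau<1$ and $\lambda=\sum_{i=0}^La_\sigma^i/(1-\tau)$;*
- *for the **NTK**: $\boldsymbol\gamma^*=(\infty,\dots,\infty)$, $\tau<1$ and $\lambda=r_+/(1-\tau)$;*
- *for the **CK**, and the **NTK** with linear $\sigma$: $\boldsymbol\gamma^*=(\infty,\dots,\infty)$, $\tau=1$ and any $\lambda$.*

**(d)** *For the **CK**, $\lim_{\tau\to0}\lim_{\boldsymbol\gamma\to\infty}\mathcal F_\infty^{\tau,\lambda}=\infty$.*

The proof is in Appendix A. We first compare this statement with the original.

### 3.1 Robustness

Wilson et al. measure the robustness of a kernel by its BFE, and state that $\mathcal F_*$ is approached only in the first three cases of (c). Their argument examines the corners $(0,\dots,0)$ and $(\infty,\dots,\infty)$. Part (c) confirms the claim whenever $d_0,\dots,d_L$ remain comparable and $\tau\ne1$.

Neither restriction can be dropped. When $\tau=1$, the noise alone has the law of the outputs, so a CK of negligible rank fits optimally. This is the fourth case. For incomparable widths, take a nonlinear $\sigma$ and $\boldsymbol\gamma^*=(\infty,0,\dots,0)$. The CK has $P^*=1-\beta^L$, so it approaches the bound for any $\tau<1$ at $\lambda=(1-\beta^L)/(1-\tau)$.

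### 3.2 Connection to the Original Formula

After a change of variables, (1) is the Fan–Wang system used by Wilson et al., and (2) is their formula (MP) for Gaussian inputs. For general inputs, (2) is their formula (General) with a missing term $\frac12\ln x$ restored. Appendix B gives the translation. The variables $u_l$ also remain meaningful when $\beta=0$, where the original recursion degenerates.

## 4. Conclusion

The limiting BFE of the CK and NTK can be found without their spectra. One replacement lemma removes a layer at the cost of one scalar variable. The resulting convex program yields the limit, the uniqueness of the fixed point, and every regime in which the fit is optimal.

**Limitations & Future Work.** Fan & Wang (2020) prove more than the BFE theorem needs, including almost sure spectral convergence and operator-norm bounds. We do not reprove these. Our argument also relies on independent neurons, so trained networks would require new ideas.

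## A. Limiting Free Energy

Section A.1 treats one layer, and Section A.2 linearizes the kernels. Section A.3 iterates over the layers, and Section A.4 deduces the limiting BFE. Section A.5 studies the lower bound, and Section A.6 assembles the theorem.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

**Definition 1** (Fan & Wang, 2020). The matrix $X$ is *$(\epsilon,B)$-orthonormal* if every entry of $X^TX-I$ is at most $\epsilon$ in absolute value, the diagonal of $X^TX-I$ has Euclidean norm at most $B$, and $\|X\|\le B$.

**Assumption 1.** The depth $L\ge1$ is fixed, and $n/d_l\to\gamma_l\in(0,\infty)$ for $1\le l\le L$.

1. The weights and the entries of $Y$ are independent $\mathcal N(0,1)$ variables, independent of $X$.
2. The activation is twice differentiable, with $|\sigma'|,|\sigma''|\le\Lambda$, $\mathbb E\sigma(\xi)=0$ and $\mathbb E\sigma(\xi)^2=1$.
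3. The inputs follow one of two models.
   - **(General)** $X$ is $(\epsilon_n,B)$-orthonormal with $\epsilon_n\to0$, and the empirical spectral law of $G_0$ converges weakly to $\mu_0$ (almost surely, if $X$ is random).
   - **(MP)** $X$ has independent $\mathcal N(0,1/d_0)$ entries, and $n/d_0\to\gamma_0\in(0,\infty)$.

This is the assumption of Wilson et al., with $\epsilon_nn^{1/4}\to0$ weakened to $\epsilon_n\to0$. We read their "finite" derivatives as bounded, as in the assumption of Fan & Wang that they adapt.

We use three standard inequalities, in which $p\ge2$.

- **(F1) Gaussian concentration.** If $Z$ is a $\kappa$-Lipschitz function of a standard Gaussian vector, then $\ln\mathbb Ee^Z\le\mathbb EZ+\kappa^2/2$ and $\operatorname{Var}Z\le\kappa^2$ (Boucheron et al., 2013, Theorems 5.5 and 3.20).
- **(F2) Marcinkiewicz–Zygmund.** For independent $Z_1,\dots,Z_d$, we have $\|d^{-1}\sum_k(Z_k-\mathbb EZ_k)\|_{L^p}\le C_pd^{-1/2}\max_k\|Z_k\|_{L^p}$.
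- **(F3) Gaussian matrices.** A standard Gaussian $d\times d'$ matrix has $(\mathbb E\|W\|^p)^{1/p}\le C_p\sqrt{d+d'}$ (Vershynin, 2018, Theorem 4.4.5).

Finally, let $\operatorname{ld}M=n^{-1}\ln\det M$. Its gradient is $M^{-1}/n$, so

$$|\operatorname{ld}M-\operatorname{ld}M'|\le\frac{\|M-M'\|_F}{c\sqrt n}\qquad\text{for }M,M'\succeq cI,\ c>0.\tag{3}$$

### A.1 Log-Determinant of a Single Layer

**Lemma 1** (Neuron Replacement). *Let $A\succeq cI$ be deterministic, with $c>0$. Let $v_k=\psi(\omega_k)\in\mathbb R^n$ for $1\le k\le d$, where $\psi$ is $\kappa$-Lipschitz and the $\omega_k$ are independent standard Gaussian vectors. Put $\Sigma=\mathbb Ev_1v_1^T$ and*

$$Z=\ln\det\Big(A+\sum_{k=1}^dv_kv_k^T\Big),\qquad m=\min_{0<u\le1}\big\{\ln\det(A+ud\Sigma)+d\,h(u)\big\}.$$

*Then $\mathbb E|Z-m|\le d\,(\eta+2\kappa/\sqrt c)$, where $\eta=2\kappa^2/c+\|\Sigma\|_F^2/(2c^2)$.*

*Proof.* For $k=d,\dots,1$ in turn, we replace $v_kv_k^T$ by $u_k\Sigma$, with deterministic $u_k\in[0,1]$. At step $k$, the other terms sum to

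$$M_k=A+VV^T+\sum_{j>k}u_j\Sigma,\qquad V=[v_1,\dots,v_{k-1}].$$

Set $Q_k=v_k^TM_k^{-1}v_k$ and $q_k=\mathbb EQ_k=\mathbb E\operatorname{Tr}M_k^{-1}\Sigma$. Note that $q_k$ depends only on $u_{k+1},\dots,u_d$.

Adding $v_kv_k^T$ to $M_k$ raises its log-determinant by $\ln(1+Q_k)$. With $y=M_k^{-1}v_k$, the gradients of $Q_k$ in $v_k$ and $V$ are $2y$ and $-2yy^TV$. Since $Q_k=y^TM_ky\ge c|y|^2+|V^Ty|^2$,

$$|\nabla Q_k|^2=4|y|^2(1+|V^Ty|^2)\le4(1+Q_k)^2/c .$$

Hence $\ln(1+Q_k)$ is $2\kappa/\sqrt c$-Lipschitz in $(\omega_1,\dots,\omega_k)$. By Jensen's inequality and (F1),

$$0\le\ln(1+q_k)-\mathbb E\ln(1+Q_k)\le2\kappa^2/c.\tag{4}$$

To add $u_k\Sigma$ instead, apply $0\le t-\ln(1+t)\le t^2/2$ to the eigenvalues of $u_kM_k^{-1/2}\Sigma M_k^{-1/2}$:

$$0\le u_kq_k-\mathbb E\big[\ln\det(M_k+u_k\Sigma)-\ln\det M_k\big]\le\|\Sigma\|_F^2/(2c^2).\tag{5}$$

Now use the identity $uq+h(u)-\ln(1+q)=h(u(1+q))$. For positive $u_k$, telescoping (4) and (5) gives

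$$\ln\det\Big(A+\sum_ku_k\Sigma\Big)+\sum_kh(u_k)=\mathbb EZ+\sum_kh\big(u_k(1+q_k)\big)+\theta,\qquad|\theta|\le d\eta.\tag{6}$$

First take every $u_k$ equal to a minimizer in the definition of $m$. As $h\ge0$, we get $m\ge\mathbb EZ-d\eta$.

Next choose $u_k=1/(1+q_k)$ for $k=d,\dots,1$. The sum on the right of (6) vanishes. The left side is at least $m$, by convexity of $h$ applied at the average of the $u_k$. Thus $m\le\mathbb EZ+d\eta$.

Finally, taking all $u_k=0$ gives $Z=\ln\det A+\sum_k\ln(1+Q_k)$. Each summand has standard deviation at most $2\kappa/\sqrt c$ by (F1), so $\mathbb E|Z-\mathbb EZ|\le2d\kappa/\sqrt c$. ∎

### A.2 Linearization of Kernel Gram Matrices

For $1\le l\le L$, let

$$\Phi_l=\mathbb E[G_l\mid X_0,\dots,X_{l-1}],\qquad\Psi_l=(1-\beta)I+\beta G_{l-1}.$$

**Lemma 2** (Linearization). *Under Assumption 1, $\mathbb E\|G_l\|_F^2=O(n)$ for $0\le l\le L$, and*

$$\mathbb E\|\Phi_l-\Psi_l\|_F^2=o(n),\qquad\mathbb E\Big\|K^{\rm NTK}-r_+I-\sum_{l=0}^L\beta^{L-l}G_l\Big\|_F^2=o(n).$$

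*Proof.* Fix $i\ne j$. Let $\delta_l$ be the Frobenius distance between $I_2$ and the Gram matrix of $\mathbf x_{i,l},\mathbf x_{j,l}$. In case (General), condition on $X$ and put $e=e_{ij}=\delta_0+n^{-1/2}$. Definition 1 gives $\delta_0\le2\epsilon_n$ and $\sum_{i\ne j}\delta_0^2\le2n(B^2+B^4)$. In case (MP), put $e=e_{ij}=n^{-1/2}$. In both cases, with deterministic bounds,

$$\max_{i\ne j}e_{ij}=o(1),\qquad\sum_{i\ne j}e_{ij}^2=O(n).\tag{7}$$

Write $Z=O_*(t)$ if $\|Z\|_{L^p}\le C_pt$ for every finite $p$, with constants uniform in $n$, $i$, $j$ and the conditioned $X$. Such bounds multiply, by Cauchy–Schwarz. We have $\delta_0=O_*(e)$, using (F2) in case (MP).

*One neuron.* Let $\zeta\sim\mathcal N(0,C)$ in $\mathbb R^2$, and let $\delta=\|C-I\|_F$. We claim that, uniformly in $C$,

$$\begin{aligned}\mathbb E\sigma(\zeta_1)\sigma(\zeta_2)&=\beta C_{12}+O(\delta^2),&\mathbb E\sigma(\zeta_1)^2&=1+O(\delta+\delta^2),\\ \mathbb E\sigma'(\zeta_1)\sigma'(\zeta_2)&=\beta+O(\delta),&\mathbb E\sigma'(\zeta_1)^2&=a_\sigma+O(\delta).\end{aligned}\tag{8}$$

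Write $\zeta=\xi+R\xi$, with $\xi\sim\mathcal N(0,I_2)$ and $R=C^{1/2}-I$. Since $|\sqrt t-1|\le|t-1|$, we have $\|R\|_F\le\delta$. The last three estimates then follow from $|\sigma'|,|\sigma''|\le\Lambda$.

For the first, put $\rho_k=\sigma(\zeta_k)-\sigma(\xi_k)$. Then $\mathbb E\sigma(\xi_1)\sigma(\xi_2)=0$ and $\mathbb E\rho_1\rho_2=O(\delta^2)$. By Taylor's theorem,

$$\mathbb E\sigma(\xi_1)\rho_2=\mathbb E\big[\sigma(\xi_1)\sigma'(\xi_2)(R_{12}\xi_1+R_{22}\xi_2)\big]+O(\delta^2)=\beta R_{12}+O(\delta^2),$$

and likewise for $\mathbb E\rho_1\sigma(\xi_2)$. Since $C-I=2R+R^2$, this proves (8).

*Forward pass.* Given the earlier layers, the neurons of layer $l$ are independent, and each satisfies (8) with $\delta=\delta_{l-1}$. The products inside the expectations in (8) have conditional $L^p$ norms at most $C_p(1+\delta_{l-1})$. So (F2) and induction give $\delta_l=O_*(e)$ for every $l$. Hence

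$$(\Phi_l-\Psi_l)_{ij}=O_*(e^2),\qquad(\Phi_l-\Psi_l)_{ii}=O_*(e).\tag{9}$$

For $S_{i,l}=d_l^{-1/2}\operatorname{diag}\sigma'(W_l\mathbf x_{i,l-1})$, the same argument gives

$$\operatorname{Tr}S_{i,l}S_{j,l}=\beta+O_*(e),\qquad\operatorname{Tr}S_{i,l}^2=a_\sigma+O_*(e).\tag{10}$$

*Backward pass.* Set $W_{L+1}=w^T$, $g_{i,L+1}=1$ and $g_{i,l}=S_{i,l}W_{l+1}^Tg_{i,l+1}$. The gradient of output $i$ in $W_l$ is $g_{i,l}\mathbf x_{i,l-1}^T$. Therefore, also when $j=i$,

$$K^{\rm NTK}_{ij}=\sum_{l=0}^L(g_{i,l+1}^Tg_{j,l+1})\,(G_l)_{ij}.\tag{11}$$

Fix $1\le l\le L$. We have $W_{l+1}^Tg_{i,l+1}=N_iw$, where $N_i=W_{l+1}^TS_{i,l+1}\cdots W_L^TS_{i,L}$ is independent of $w$, and $N_i=I$ if $l=L$. By (F3) and $\|S_{i,k}\|\le\Lambda d_k^{-1/2}$, we get $\|N_i\|=O_*(1)$ and $|g_{i,l}|=O_*(1)$.

Let $\Pi$ be the orthogonal projection onto the span of $\mathbf x_{i,l},\mathbf x_{j,l}$. With a fresh independent copy $W'$ of $W_{l+1}$, put

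$$\widetilde W=W_{l+1}(I-\Pi)+W'\Pi .$$

Let $\mathcal H$ be generated by $X$, $W_{l+1}\Pi$ and all $W_k$ with $k\ne l+1$. Given $\mathcal H$, the matrix $\widetilde W$ is standard Gaussian. The two forward passes see $W_{l+1}$ only through $W_{l+1}\Pi$, so $S_{i,l}$, $S_{j,l}$, $g_{i,l+1}$ and $g_{j,l+1}$ are $\mathcal H$-measurable. Further,

$$(W_{l+1}-\widetilde W)^Tg_{i,l+1}=\Pi N_iw-\Pi W'^Tg_{i,l+1}.$$

Given everything except $w$, the first term is a centered Gaussian vector of mean square at most $2\|N_i\|^2$. Given everything except $W'$, the second is centered Gaussian of mean square at most $2|g_{i,l+1}|^2$. Both therefore have norm $O_*(1)$. Thus $\tilde g_i=S_{i,l}\widetilde W^Tg_{i,l+1}$ satisfies $|g_{i,l}-\tilde g_i|=O_*(n^{-1/2})$, and likewise for $j$.

Given $\mathcal H$, the product $\tilde g_i^T\tilde g_j$ is an average of $d_l$ independent terms, one for each column of $\widetilde W$. Their $L^p$ norms are at most $C_p|g_{i,l+1}||g_{j,l+1}|$. By (F2),

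$$g_{i,l}^Tg_{j,l}=\operatorname{Tr}(S_{i,l}S_{j,l})\;g_{i,l+1}^Tg_{j,l+1}+O_*(n^{-1/2}),$$

and the same holds with $j$ replaced by $i$. Downward induction using (10) now gives, for $0\le l\le L$,

$$g_{i,l+1}^Tg_{j,l+1}=\beta^{L-l}+O_*(e),\qquad|g_{i,l+1}|^2=a_\sigma^{L-l}+O_*(e).\tag{12}$$

*Summation.* We have $(G_l)_{ij}=O_*(e)$ and $(G_l)_{ii}=1+O_*(e)$, so (7) gives $\mathbb E\|G_l\|_F^2=O(n)$. By (9), (11) and (12), both error matrices in the lemma have off-diagonal entries $O_*(e^2)$ and diagonal entries $O_*(e)$. Their expected squared Frobenius norms are at most

$$C\Big(\max_{i\ne j}e_{ij}^2\Big)\Big(n+\sum_{i\ne j}e_{ij}^2\Big)=o(n).\qquad∎$$

### A.3 Derivation of Log-Determinant Term

**Lemma 3.** *Under Assumption 1, for any $0\le l\le L$, $c>0$ and $z_0,\dots,z_l\ge0$,*

$$\operatorname{ld}\Big(cI+\sum_{k=0}^lz_kG_k\Big)\to\inf_{u_k\in(0,1]}\bigg\{\Big\langle\ln\Big(c+\sum_{k=0}^lz_kp_k\Big)\Big\rangle+\sum_{k\in\mathcal I,\,k\le l}\frac{h(u_k)}{\gamma_k}\bigg\}\quad\text{in }L^1.$$

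*Proof.* For bounded $f$, the map $\theta\mapsto\inf_{0<u\le1}\{f(u)+\theta h(u)\}$ is finite and concave on $(0,\infty)$, hence continuous. This lets us replace $d_l/n$ by $1/\gamma_l$ below.

Let $l=0$. In case (General), the claim follows from weak convergence on $[0,B^2]$ and bounded convergence. In case (MP), it is Lemma 1 with $A=cI$ and $\psi(\omega)=\sqrt{z_0/d_0}\,\omega$.

For $l\ge1$, condition on the earlier layers. Apply Lemma 1 to the rows of $W_l$, with

$$A=cI+\sum_{k=0}^{l-1}z_kG_k,\qquad\psi(\omega)=\sqrt{z_l/d_l}\;\sigma(X_{l-1}^T\omega).$$

Here $\Sigma=z_l\Phi_l/d_l$, and we may take $\kappa^2=z_l\Lambda^2\|G_{l-1}\|_F/d_l$. Lemma 2 gives $\mathbb E\kappa^2\to0$ and $\mathbb E\|\Sigma\|_F^2\to0$. Together with (3), it also lets us replace $\Phi_l$ by $\Psi_l$, uniformly in $u\in(0,1]$. Hence, up to an error tending to zero in $L^1$,

$$\operatorname{ld}(A+z_lG_l)=\inf_{0<u\le1}\Big\{f_n(u)+\frac{d_l}nh(u)\Big\},\qquad f_n(u)=\operatorname{ld}(A+uz_l\Psi_l).$$

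The matrix $A+uz_l\Psi_l$ is a non-negative combination of $I,G_0,\dots,G_{l-1}$. By induction, $f_n(u)\to f(u)$ in $L^1$, where $f(u)$ is the infimum for $l-1$ layers with the logarithm taken of

$$c+\sum_{k=0}^{l-1}z_kp_k+z_l\,u(1-\beta+\beta p_{l-1}).$$

The last term is $z_lp_l$ with $u_l=u$.

By (3), $f_n$ has Lipschitz constant at most $z_l\|\Psi_l\|_F/(c\sqrt n)$, whose mean is bounded. So $f$ is Lipschitz, and comparison on a finite grid gives $\mathbb E\sup_u|f_n(u)-f(u)|\to0$. The infima therefore converge in $L^1$. ∎

### A.4 Expression for Limiting BFE

Take $\mathbf z$ and $P$ as in Section 3. For $x>0$ and $u\in(0,\infty)^{\mathcal I}$, define

$$J_x(u)=\langle\ln(x+P)\rangle+\sum_{l\in\mathcal I}\frac{h(u_l)}{\gamma_l}.$$

**Lemma 4.** *For each $x>0$, the system (1) has a unique positive solution $u$, and $u\in(0,1]^{\mathcal I}$. At this solution,*

$$\mathbb E\operatorname{ld}(K+xI)\to J_x(u),\qquad\frac1n\mathbb E\operatorname{Tr}(K+xI)^{-1}\to\Big\langle\frac1{x+P}\Big\rangle .$$

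*Proof.* Substitute $u_l=e^{\theta_l}$. As $P$ has non-negative coefficients, $\ln(x+P)$ is a log-sum-exp of affine functions of $\theta$. It is therefore convex, and it is at least $\ln x$. Also $h(u_l)=e^{\theta_l}-1-\theta_l$.

So $J_x$ has a positive definite Hessian in $\theta$ and tends to infinity as $|\theta|\to\infty$. It has exactly one critical point, its minimizer. The critical point equations are (1), and they force $u_l\le1$.

The function $J_x$ is smooth in $(x,\theta)$, since $\mu_0$ has compact support. By the implicit function theorem, the minimizer is smooth in $x$. Hence $D(x)=\min J_x$ is differentiable, with $D'(x)=\langle(x+P)^{-1}\rangle$.

Let $D_n(x)=\mathbb E\operatorname{ld}(K+xI)$. By Lemma 2 and (3), we may replace $K$ by $z_{-1}I+\sum_{l=0}^Lz_lG_l$ with an error $o(1)$. Lemma 3 with $c=x+z_{-1}$ then gives $D_n(x)\to D(x)$ for every $x>0$.

Each $D_n$ is concave, so $D_n'(x)=n^{-1}\mathbb E\operatorname{Tr}(K+xI)^{-1}$ lies between its forward and backward difference quotients. Letting $n\to\infty$, and then letting the step size tend to zero, gives $D_n'(x)\to D'(x)$. ∎

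Since $Y$ is independent of $K$ and $\mathbb EYY^T=I$, Lemma 4 with $x=\lambda\tau$ yields

$$\frac1n\mathbb E\mathcal F_n^{\tau,\lambda}\to\frac\lambda2\Big\langle\frac1{x+P}\Big\rangle+\frac12\langle\ln(x+P)\rangle+\frac12\sum_{l\in\mathcal I}\frac{h(u_l)}{\gamma_l}-\frac12\ln\frac\lambda{2\pi}.\tag{13}$$

By the definition of $h$, this is (2).

### A.5 Under- and Over-Parameterized Models

**Lemma 5.** *In case (MP), let $\boldsymbol\gamma\to\boldsymbol\gamma^*\in[0,\infty]^{L+1}$. If $P^*$ is not constant, then $\liminf\mathcal F_\infty^{\tau,\lambda}>\mathcal F_*$. If $P^*$ is constant, then*

$$\mathcal F_\infty^{\tau,\lambda}\to\mathcal F_*+\frac12h\Big(\frac\lambda{\lambda\tau+P^*}\Big).$$

*Proof.* Let $P_l=u_l\partial_lP$ be the sum of the monomials of $P$ that contain $u_l$, and define $P_l^*$ likewise. We evaluate all polynomials at the solution of (1). There, $P$ and $\partial_lP$ lie between $0$ and $P(1,\dots,1)$. With $C=P(1,\dots,1)/x$, the system (1) gives

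$$1-u_l=\frac{\gamma_lP_l}{x+P},\qquad\frac1{1+C\gamma_l}\le u_l\le1.\tag{14}$$

If $\gamma_l^*=0$, then $u_l\to1$. If $\gamma_l^*=\infty$, then $P_l\to0$, so every monomial of $P$ containing $u_l$ tends to zero. In both cases,

$$0\le\frac{h(u_l)}{\gamma_l}\le\frac1{\gamma_l}h\Big(\frac1{1+C\gamma_l}\Big)=\frac{\ln(1+C\gamma_l)}{\gamma_l}-\frac C{1+C\gamma_l}\to0 .$$

Call the remaining indices *free*. It follows that $P-P^*\to0$, and that $P_l-P_l^*\to0$ for free $l$. By (14), the free variables stay bounded away from zero.

If $P^*$ is not constant, then $P_l^*$ stays bounded away from zero for some free $l$. By (14), so do $1-u_l$ and $h(u_l)/\gamma_l$. The first claim follows from (2).

If $P^*$ is constant, then $P_l\to0$, and hence $u_l\to1$, for every free $l$. The whole sum in (2) tends to zero, which gives the second claim. ∎

### A.6 Proof of Theorem 1

Part (a) is Lemma 4 together with (13).

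For (b), all $p_l$ are positive in case (MP), so $\partial_LP=1-\beta+\beta p_{L-1}>0$. Then (1) gives $u_L<1$, and (2) gives $\mathcal F_\infty^{\tau,\lambda}\ge\mathcal F_*+h(u_L)/(2\gamma_L)>\mathcal F_*$.

The equivalence in (c) is Lemma 5, since $h$ vanishes only at $1$. If all $\gamma_l^*$ lie in $(0,\infty)$, then $P^*=P$ is not constant. At $\boldsymbol\gamma^*=(0,\dots,0)$ every $p_l$ equals $1$, and at $\boldsymbol\gamma^*=(\infty,\dots,\infty)$ every $p_l$ equals $0$. The values of $P^*$ are therefore:

| | $\boldsymbol\gamma^*=(0,\dots,0)$ | $\boldsymbol\gamma^*=(\infty,\dots,\infty)$ |
|---|---|---|
| CK | $1$ | $0$ |
| NTK | $\sum_{i=0}^La_\sigma^i$ | $r_+$ |

Solving $P^*=\lambda(1-\tau)$ gives the four listed cases.

For (d), Lemma 5 shows that the inner limit is $\mathcal F_*+\frac12h(1/\tau)$, which diverges as $\tau\to0$. ∎

## B. Connection Between the Two Fixed-Point Systems

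This section only translates notation, and the proof above does not depend on it. Assume $\beta\ne0$, as the original system requires, and first take case (General).

That system has unknowns $s_1,\dots,s_L>0$. Let $\mathbf z^{(L)}$ be $\mathbf z$ with $x$ added to its first entry, and let $c_l$ denote the last entry of $\mathbf z^{(l)}$. To form $\mathbf z^{(l-1)}$, delete $c_l$, add $(1-\beta)/s_l$ to the first entry, and add $\beta/s_l$ to the new last entry.

Put $\mathbf p^{(l)}=(1,p_0,\dots,p_l)$. Define linear functionals on $\mathbb R^{l+2}$ by

$$t_0(\boldsymbol\alpha)=\Big\langle\frac{\boldsymbol\alpha\cdot\mathbf p^{(0)}}{\mathbf z^{(0)}\cdot\mathbf p^{(0)}}\Big\rangle,\qquad t_l(\boldsymbol\alpha)=\frac{\alpha_l}{c_l}+t_{l-1}\Big(\boldsymbol\alpha-\frac{\alpha_l}{c_l}\mathbf z^{(l)}\Big),$$

where the vanishing last entry of the argument of $t_{l-1}$ is dropped. The Fan–Wang equations and the Stieltjes transform are

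$$s_l=\frac1{c_l}+\gamma_l\,t_{l-1}(1-\beta,0,\dots,0,\beta),\qquad m_K(-x)=t_L(1,0,\dots,0).\tag{15}$$

Set $u_l=1/(c_ls_l)$. This is a bijection of $(0,\infty)^L$, because $c_L=1$ and each earlier $c_l>0$ depends only on $s_{l+1}$. Since $c_lp_l=(1-\beta+\beta p_{l-1})/s_l$, we have $\mathbf z^{(l)}\cdot\mathbf p^{(l)}=x+P$ for every $l$. Induction on $l$ then gives

$$t_l(\boldsymbol\alpha)=\Big\langle\frac{\boldsymbol\alpha\cdot\mathbf p^{(l)}}{x+P}\Big\rangle .$$

As $\mathbf z^{(l)}$ depends only on $u_{l+1},\dots,u_L$, we also have $\partial_lP=c_l(1-\beta+\beta p_{l-1})$. Multiplying the first equation of (15) by $c_l$ therefore gives exactly (1). The second becomes $m_K(-x)=\langle(x+P)^{-1}\rangle$.

For Gaussian inputs, Wilson et al. also set $s_0=1/c_0+\gamma_0t_0(1,0)$, with $\mu_0$ the Marčenko–Pastur law. Put $u_0=1/(c_0s_0)$. The defining equation of that law reads $t_0(1,0)=1/(\mathbf z^{(0)}\cdot(1,u_0))$. Since also $t_0(\mathbf z^{(0)})=1$, linearity shows that the average in $t_0$ may be replaced by evaluation at $p_0=u_0$. The same translation then gives (1) in case (MP).

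Finally, the layer terms of Wilson et al. are

$$C_l=\frac1{\gamma_l}\Big(\ln(c_ls_l)+\frac1{c_ls_l}-1\Big)=\frac{h(u_l)}{\gamma_l}.$$

So (13) agrees term by term with their formula (MP). In their formula (General), the two input-layer logarithmic terms sum to $\frac12\langle\ln((x+P)/x)\rangle$. Adding $\frac12\ln x$ gives (13).
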